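# Coordinate Descent along a Random Walk: Hitting Times, Effective Resistance and Polyak–Łojasiewicz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinate descent in which the active coordinate follows a Markov chain, for objectives with $L$-Lipschitz gradient and stepsizes at most $1/L$. For such rules the one-step proportion function of Csiba and Richtárik can vanish, and existing guarantees depend on the mixing time. We show that the relevant parameter is the hitting time.

Consider the simple random walk on any connected graph of bounded degree, with $n$ vertices and resistance diameter $R$. Let the stepsize be $\alpha/L$, and let $\kappa=L/\mu$ exceed an absolute constant. Up to factors logarithmic in $n$ and $\kappa$, the worst-case number of iterations needed to halve the expected optimality gap is $\kappa n(1/\alpha+\alpha R^2)$ for $\mu$-Polyak–Łojasiewicz (PL) functions. For $\mu$-strongly convex quadratics it is $\kappa n(1/\alpha+R)$. With the standard stepsize $1/L$, the PL class is therefore harder than the quadratic class by a factor of about $R$, and damping the steps removes this factor.

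The upper bounds extend to every irreducible chain and to composite problems with a convex separable term. For quadratics and reversible chains, we determine the linear rate up to absolute constants.

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\sum_{i=1}^n g_i(x_i),$$
where $\nabla f$ is $L$-Lipschitz and the $g_i$ are convex. Write $\xi(x):=F(x)-\min F$. In the smooth case ($g=0$), we call $f$ a $\mu$-PL function if $\frac12\|\nabla f(x)\|^2\ge\mu\,\xi(x)$ for all $x$. We set $\kappa:=L/\mu$.

Csiba and Richtárik [5] split the progress of a block method into two factors. The *forcing function* depends on the objective, and the *proportion function* depends on the selected block. For independent and greedy selection they bound the proportion at every iteration. The rates known for strongly convex functions then carry over to PL functions unchanged.

Suppose instead that the coordinates are stored at the vertices of a network, and a token performing a random walk updates the coordinate it visits. If the gradient is supported far from the token, the next step achieves nothing, so no one-step bound is available. We ask what the rate is in this case, and whether PL functions still behave like well-conditioned quadratics.

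The update at the visited vertex $i=i_k$ changes only $x_i$:
$$x_i^{k+1}=x_i^k+\arg\min_v\Big\{\nabla_if(x^k)v+\frac{L}{2\alpha_i}v^2+g_i(x_i^k+v)\Big\},\qquad \alpha_i\in(0,1].\tag{1}$$
When $g=0$, this is a coordinate gradient step with stepsize $\alpha_i/L$.

The *halving time* of a class of objectives is the least $K$ such that $\mathbf E\,\xi(x^K)\le\frac12\xi(x^0)$ for every objective in the class, every $x^0$ and every starting vertex. Let $K_{\rm PL}$ be the halving time of $\mu$-PL functions with $L$-Lipschitz gradient. Let $K_{\rm quad}$ be that of quadratics with Hessian between $\mu I$ and $LI$.

**Theorem 1.** *Let $(i_k)$ be the simple random walk on a connected graph with $n\ge2$ vertices and maximum degree $\Delta$. Let $R$ be the largest effective resistance between two vertices. Assume $\alpha_i=\alpha\in(0,1]$ for all $i$, and that $\kappa$ exceeds an absolute constant. Then, with constants depending only on $\Delta$,*
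$$\kappa n\Big(\frac1\alpha+\frac{\alpha R^2}{\log(\kappa n)}\Big)\ \lesssim\ K_{\rm PL}\ \lesssim\ \kappa n\Big(\frac1\alpha+\alpha R^2\log^3(2n)\Big),$$
$$\kappa n\Big(\frac1\alpha+R\Big)\ \lesssim\ K_{\rm quad}\ \lesssim\ \kappa n\Big(\frac1\alpha+R\Big)\log(2n).$$

### 1.1 Contributions

Let $H$ denote the maximal expected hitting time of the chain.

(i) We prove a descent lemma for an arbitrary *sequence* of blocks (Lemma 4). It gives guarantees for every irreducible chain on strongly PL, weakly PL and general nonconvex composite problems (Theorem 6).

(ii) We construct a PL function for every graph of sufficiently large resistance (Theorem 7). On graphs of bounded degree, our upper bound is then tight up to logarithms for every constant stepsize in $(0,1/L]$.

(iii) For strongly convex quadratics and every reversible chain, we find the worst-case linear rate up to absolute constants (Theorems 2 and 3).

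(iv) For every irreducible chain, explicit stepsizes reach accuracy $\epsilon$ on strongly PL problems in $O(\kappa H\log^{3/2}(2n)\log(1/\epsilon))$ iterations. For $\kappa\ge20$, no stepsizes in $(0,1/L]$ can improve on the order $\kappa H\log(1/\epsilon)$.

| graph | mixing-time bound, $\alpha=1$ | quadratic, $\alpha=1$ | PL, $\alpha=1$ | PL, best $\alpha$ |
|---|---|---|---|---|
| bounded degree | $n\,t_{\rm mix}^2$ | $nR$ | $nR^2$ | $nR$ |
| path | $n^5$ | $n^2$ | $n^3$ | $n^2$ |
| square grid | $n^3$ | $n$ | $n$ | $n$ |
| cubic grid | $n^{7/3}$ | $n$ | $n$ | $n$ |

*Table 1. Halving time divided by $\kappa$, up to logarithms. The last three columns are tight. The mixing-time column refers to the lazy walk. Independent uniform sampling gives $n$.*

### 1.2 Outline

Section 2 treats quadratics and reviews earlier work. Section 3 gives the general setup, and Section 4 bounds the proportion function. Section 5 derives the rates, and Section 6 contains the PL lower bound. The longer proofs are in the appendix.

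### 1.3 Notation

All chains are irreducible on $[n]$, with $n\ge2$, transition matrix $P$ and stationary distribution $\nu$. Let $\tau_U:=\min\{k\ge1:i_k\in U\}$, and put
$$H:=\max_{i,j}\mathbf E_i\tau_j,\qquad p:=\min_i\alpha_i\nu_i,\qquad q:=\max_i\alpha_i\nu_i,\qquad \ell:=\log_2(2n).$$
For a vector- or matrix-valued function $\phi$ on $[n]$, let
$$\mathcal E(\phi):=\tfrac12\sum_{i,j}\nu_iP_{ij}\|\phi(i)-\phi(j)\|^2.$$
Matrices carry the Frobenius norm. Appendix A lists the facts (F1)–(F4) about Markov chains that we use.

## 2 Quadratic Functions

In this section $g=0$, and $f$ is quadratic with Hessian $M$ satisfying $\mu I\preceq M\preceq LI$.

**Theorem 2.** *If the chain is reversible, then for every $x^0$, $i_0$ and $K\ge1$,*
$$\mathbf E\,\xi(x^K)\le\frac1{\nu_{\min}}\exp\Big(-\frac{K-1}{4\kappa(1/p+H)}\Big)\xi(x^0).$$

*Proof.* See Section B.1.

**Theorem 3.** *Let the chain be arbitrary, let $i_0\sim\nu$, and let $\kappa\ge20$. There are such a quadratic and a point $x^0$, not a minimizer, with*
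$$\mathbf E\,\xi(x^K)\ge\frac23\exp\Big(-\frac{24K}{\kappa(1/p+H)}\Big)\xi(x^0)\qquad\text{for all }K.$$
*There is also such a pair for which $\mathbf E\,\xi(x^K)\ge\frac23e^{-12K/(\kappa H)}\xi(x^0)$ under any choice of stepsizes in $(0,1/L]$, including adaptive ones.*

*Proof.* See Section B.2.

For quadratics and reversible chains, increasing the stepsizes up to $1/L$ therefore never worsens the order of the worst-case rate. Section 6 shows that this fails for PL functions.

### 2.1 Brief literature review

The closest work is that of Sun, Sun, Xu and Yin [12], who introduced Markov chain block coordinate descent. Their argument compares each iterate with the one a mixing time earlier. At stepsize $1/L$ this costs a factor of order $t_{\rm mix}^2/\nu_{\min}$, which is the mixing-time column of Table 1. They also allow larger stepsizes, set by block constants, and we do not.

Even [6] showed that hitting times govern finite-sum optimization with Markovian sampling, using a variance-reduced method for the upper bound. The alternation between two distant states in Theorem 3 follows the idea of his lower bound.

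The PL analysis of independent and greedy rules is due to [8, 5]. Cyclic and permuted orders are studied in [2, 11, 13, 14]. Sun and Hong [11] obtained a $\log^2n$ factor for cyclic descent on quadratics by triangular truncation. Our $\ell^2$ comes from the closely related dyadic argument of Rademacher and Menshov.

The second-moment operator in Section B.1 is standard for Markov jump linear systems [4]. Powell's example [10] is the classical case of a large gradient persistently evading the updated coordinate. Our hard function produces this effect against a random order.

## 3 General Setup

### 3.1 Smoothness and separability

We assume that $\nabla f$ is $L$-Lipschitz, that each $g_i$ is proper, closed and convex, that $F$ has a minimizer, and that $F(x^0)<\infty$. This is stronger than the setting of [5], which requires only an upper quadratic bound on $f$ and permits nonconvex $g_i$.

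### 3.2 Algorithm

At iteration $k$ we choose a block $S_k\subseteq[n]$ and apply (1) simultaneously to all $i\in S_k$. With $\alpha_i=1$, this is the method of [5] with smoothness matrix $LI$. Markov selection means $S_k=\{i_k\}$.

### 3.3 Forcing function

Following [5], define
$$\lambda_i(x):=-L\min_v\Big\{\nabla_if(x)v+\frac L2v^2+g_i(x_i+v)-g_i(x_i)\Big\}\ge0,\qquad\lambda:=\sum_i\lambda_i.$$
The forcing function is $\lambda/\xi$. When $g=0$ we have $\lambda=\frac12\|\nabla f\|^2$.

We call $F$ *strongly PL* if $\lambda\ge\mu\xi$. We call it *weakly PL* if $\lambda(x)\ge\rho\,\xi(x)^2$ whenever $\xi(x)\le\xi(x^0)$. Here $\mu,\rho>0$.

### 3.4 Descent lemma for windows

Given blocks $S_0,\dots,S_{T-1}$, define the *loads*
$$A_i:=\alpha_i\,|\{k<T:i\in S_k\}|,\qquad A:=\max_iA_i.$$

**Lemma 4.** *For any blocks, $\xi(x^k)$ is nonincreasing. Moreover, for every $\beta\in(0,1]$,*
$$\xi(x^0)-\xi(x^T)\ \ge\ \frac{\sum_{i:\,A_i\ge\beta}\lambda_i(x^0)}{L\,(8/\beta+6\ell^2A)}.\tag{2}$$

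*Proof.* See Section B.3.

The lemma holds for each realization of the blocks. The window length does not appear in it; only the loads do.

## 4 Proportion Function

The right-hand side of (2), divided by $\lambda(x^0)$, is the proportion function of the window. For example, a sweep in any order with $\alpha_i=1$ has proportion at least $1/(L(8+6\ell^2))$.

For a Markov chain we use windows whose length is comparable to the hitting time. Put
$$T:=\lceil4H\rceil,\qquad\beta:=\min\{1,pH\},\qquad\Theta:=32/\beta+624\,\ell^3qH.$$

**Lemma 5.** *For every $k$,*
$$\mathbf E\big[\xi(x^k)-\xi(x^{k+T})\mid i_0,\dots,i_k\big]\ge\frac{\lambda(x^k)}{L\Theta}.$$
*Moreover, $T\Theta\le3200\,\mathcal K$, where*
$$\mathcal K:=\frac1p+\ell^3qH^2.$$

*Proof.* See Section B.4.

## 5 Strongly PL, Weakly PL and General Nonconvex Functions

### 5.1 Convergence

**Theorem 6.** *Under the assumptions of Section 3.1, let the coordinates follow any irreducible chain. Let $0<\epsilon<\xi(x^0)$ in (i), and $\epsilon>0$ in (ii) and (iii). With $C=6400$, the following hold.*

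*(i) If $F$ is strongly PL and $K\ge C\mathcal K\lceil\kappa\log(\xi(x^0)/\epsilon)\rceil$, then $\mathbf E\,\xi(x^K)\le\epsilon$.*

*(ii) If $F$ is weakly PL and $K\ge C\mathcal K\lceil L/(\rho\epsilon)\rceil$, then $\mathbf E\,\xi(x^K)\le\epsilon$.*

*(iii) If $K\ge C\mathcal K\lceil L\xi(x^0)/\epsilon\rceil$, then $\min_{k\le K}\mathbf E\,\lambda(x^k)\le\epsilon$.*

*Proof.* Put $\xi_j:=\mathbf E\,\xi(x^{jT})$ and apply Lemma 5 to consecutive windows.

In case (i), $\xi_{j+1}\le(1-1/(\kappa\Theta))\xi_j$.

In case (ii), Jensen's inequality gives $\xi_{j+1}\le\xi_j-\rho\xi_j^2/(L\Theta)$. Hence $1/\xi_j$ grows by at least $\rho/(L\Theta)$ per window until $\xi_j=0$.

In case (iii), summation gives $\sum_j\mathbf E\,\lambda(x^{jT})\le L\Theta\,\xi(x^0)$.

In each case $\lceil\Theta y\rceil$ windows suffice, where $y$ is the expression inside the corresponding ceiling. Finally, $T\lceil\Theta y\rceil\le2T\Theta\lceil y\rceil\le C\mathcal K\lceil y\rceil$. ∎

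### 5.2 Applications of Theorem 6

**Standard stepsize.** With $\alpha_i=1$ we get $\mathcal K=1/\nu_{\min}+\ell^3\nu_{\max}H^2$.

**Damped stepsizes.** Choose $\alpha_i=1/(\nu_iH\ell^{3/2})$, which is at most $1$ by (F1). Then $\mathcal K=2H\ell^{3/2}$. By Theorem 3, the resulting strongly PL rate is optimal among stepsizes in $(0,1/L]$, up to a factor $O(\ell^{3/2})$. This holds for every irreducible chain when $\kappa\ge20$.

**Grids.** Square grids have $R=O(\log n)$ and cubic grids have $R=O(1)$ [3, 9]. On these graphs the walk matches independent sampling up to logarithms, although its mixing time is polynomial in $n$.

## 6 Lower Bound for PL Functions

**Theorem 7.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $(i_k)$ be the simple random walk on a connected graph with $n$ vertices, $m$ edges, minimum degree $d$ and resistance diameter $R$. Let $\alpha_i=\alpha\in(0,1]$, and assume*
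$$\kappa\ge C_0,\qquad\min\{R,\alpha dR\}\ge C_0\log(\kappa n).$$
*Then there are a starting vertex and a $\mu$-PL function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient such that, from $x^0=0$ and with probability at least $3/4$,*
$$\xi(x^k)\ge\tfrac56\,\xi(x^0)>0\qquad\text{for all }k\le c_0\,\frac{\kappa\,\alpha\,d\,m\,R^2}{\log(\kappa n)}.$$

*Proof.* See Section B.5.

The construction places almost all of the gradient on two vertices $a,b$ at resistance $R$ from each other. The other coordinates have tiny partial derivatives. As the walk approaches $b$, their accumulated updates shift the gradient onto $a$, and conversely. The shift is completed before the walk arrives, so neither $x_a$ nor $x_b$ ever moves.

The same function is weakly PL with $\rho=\mu/\xi(x^0)$, and it satisfies $\lambda(x^k)\ge\mu\xi(x^k)$. The same slowdown therefore occurs in cases (ii) and (iii) of Theorem 6.

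**Proof of Theorem 1.** By (F3), for bounded degree we have $m\asymp n$, $\nu_i\asymp1/n$, $H\asymp nR$ and $p\asymp q\asymp\alpha/n$. Theorems 2 and 3 give the bounds on $K_{\rm quad}$, after averaging over $i_0$ in the lower bound. Theorem 6(i) gives the upper bound on $K_{\rm PL}$.

Strongly convex quadratics are PL, so $K_{\rm PL}\gtrsim\kappa n(1/\alpha+R)$. If $\alpha R<C_0\log(\kappa n)$, this already implies the claimed lower bound. Otherwise Theorem 7 applies and supplies the second term, since $\frac34\cdot\frac56>\frac12$. ∎

**What remains open.** We do not close the logarithmic gaps, one of which involves $\kappa$. We also do not decide whether general strongly convex functions behave like quadratics or like PL functions.

For arbitrary chains, the term $qH^2$ need not be attained. For example, a chain that stays put with probability $1-\gamma$ and otherwise jumps uniformly has $H\asymp n/\gamma$. At $\alpha_i=1$, the one-step bound of [5] already gives it halving time $O(\kappa n/\gamma)$.

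## A Some Basic Properties of Markov Chains

Facts (F1)–(F3) are standard [1, Chapters 2–3; 3; 9, Chapter 2]. For disjoint nonempty sets $U,V$, and for $a\ne b$, put
$$\operatorname{cap}(U,V):=\sum_{i\in U}\nu_i\mathbf P_i(\tau_V<\tau_U),\qquad C_{ab}:=\mathbf E_a\tau_b+\mathbf E_b\tau_a.$$

**(F1)** We have $\mathbf E_j\tau_j=1/\nu_j$ and $\operatorname{cap}(a,b)=1/C_{ab}$. In particular $\nu_jH\ge1$. A commute contains a return, so $H\le\max_{a\ne b}C_{ab}\le2H$.

**(F2)** For a reversible chain,
$$\operatorname{cap}(U,V)=\min\{\mathcal E(\phi):\phi|_U=0,\ \phi|_V=1\}.$$
Consequently $\|\phi(a)-\phi(b)\|^2\le2H\,\mathcal E(\phi)$ for every vector-valued $\phi$.

**(F3)** The simple random walk on a graph with $m$ edges is reversible, with $\nu_v=\deg(v)/(2m)$. Also $C_{ab}=2mR_{ab}$, where $R_{ab}\le n$ is the effective resistance. The voltage $h$ of the unit current between $a$ and $b$, normalized by $h(a)=0$ and $h(b)=R_{ab}$, is harmonic off $\{a,b\}$. It changes by at most $1$ along each edge, and
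$$\sum_{\text{edges }vw}(h(v)-h(w))^2=R_{ab}.$$

**(F4)** Delete from $i_0,\dots,i_{K-1}$ all terms outside $U\cup V$. Let $r$ be the number of maximal runs in $U$ or in $V$ in the remaining sequence. If $i_0\sim\nu$, then
$$\mathbf E\,r\le1+K\big(\operatorname{cap}(U,V)+\operatorname{cap}(V,U)\big).$$
Indeed, each run except the last ends at a time $k<K$ at which the chain is in one set and next visits $U\cup V$ in the other. By stationarity, this event has probability $\operatorname{cap}(U,V)+\operatorname{cap}(V,U)$ for each $k$.

## B Proofs

### B.1 Proof of Theorem 2

Translate the minimizer to $0$. Put
$$y^k:=M^{1/2}x^k,\qquad w_i:=M^{1/2}e_i,\qquad T_i:=I-\frac{\alpha_i}Lw_iw_i^\top.$$
Then $\xi(x^k)=\frac12\|y^k\|^2$ and $y^{k+1}=T_{i_k}y^k$. Also $0\preceq T_i\preceq I$ and $\sum_iw_iw_i^\top=M$.

Consider functions $W$ from $[n]$ to the symmetric $n\times n$ matrices, with inner product $\langle W,W'\rangle=\sum_i\nu_i\operatorname{tr}(W(i)W'(i))$. Define
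$$(\mathcal TW)(i):=T_iW(i)T_i,\qquad(\mathcal PW)(i):=\sum_jP_{ij}W(j).$$
Both operators are self-adjoint contractions, and $\mathcal T$ is positive semidefinite. By reversibility, the second moments
$$W_k(i):=\nu_i^{-1}\mathbf E\big[y^k(y^k)^\top\mathbf 1_{\{i_k=i\}}\big]$$
satisfy $W_{k+1}=\mathcal P\mathcal TW_k$.

Let $\mathcal Q:=\mathcal T^{1/2}\mathcal P\mathcal T^{1/2}$ and $\varrho:=\|\mathcal Q\|$. Since $\|W_0\|\le\|y^0\|^2/\sqrt{\nu_{\min}}$ and $n\le1/\nu_{\min}$,
$$\mathbf E\|y^K\|^2=\sum_i\nu_i\operatorname{tr}W_K(i)\le\sqrt n\,\varrho^{K-1}\|W_0\|\le\frac{\varrho^{K-1}}{\nu_{\min}}\|y^0\|^2.\tag{3}$$

It remains to bound $\varrho$. The operator $\mathcal Q$ preserves pointwise positive semidefiniteness. Splitting $V$ pointwise into its positive and negative parts therefore gives $|\langle V,\mathcal QV\rangle|\le\langle|V|,\mathcal Q|V|\rangle$. Hence some $V$ of norm one has $\langle V,\mathcal QV\rangle=\varrho$.

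Put $W:=\mathcal T^{1/2}V$. Then
$$\varrho=\|W\|^2-\mathcal E(W),\qquad1-\|W\|^2=\langle V,(I-\mathcal T)V\rangle\ge\langle W,(I-\mathcal T)W\rangle.$$
Since $\operatorname{tr}(W(i)T_iW(i)T_i)\le\operatorname{tr}(W(i)T_iW(i))$, it follows that
$$1-\varrho\ \ge\ \mathcal E(W)+\frac pL\sum_i\|W(i)w_i\|^2.\tag{4}$$

Fix $j$, and apply (F2) separately to each of the $n$ functions $W(\cdot)w_i$. This gives
$$\mu\|W(j)\|^2\le\sum_i\|W(j)w_i\|^2\le2\sum_i\|W(i)w_i\|^2+4H\sum_i\mathcal E(Ww_i).$$
The last sum is at most $L\,\mathcal E(W)$. Averaging over $j\sim\nu$ and using (4), we obtain
$$\varrho\le\|W\|^2\le\kappa(2/p+4H)(1-\varrho).$$
As $\kappa/p\ge1$, this yields $1-\varrho\ge1/(4\kappa(1/p+H))$. Substituting into (3) completes the proof. ∎

### B.2 Proof of Theorem 3

Choose $a\ne b$ with $C_{ab}\ge H$. Let $x^0=e_a+e_b$ and
$$f(x)=\frac L4(x_a-x_b)^2+\frac\mu4(x_a+x_b)^2+\frac\mu2\sum_{i\ne a,b}x_i^2.$$
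Put $\gamma:=(\kappa-1)/(\kappa+1)\ge e^{-3/\kappa}$. An update at $a$ with stepsize at most $1/L$ replaces $x_a$ by a convex combination of $x_a$ and $\gamma x_b$. The symmetric statement holds at $b$.

After $r$ runs between $\{a\}$ and $\{b\}$, both coordinates are therefore at least $\gamma^r$. Thus $\xi(x^K)\ge\gamma^{2r}\xi(x^0)$. By (F1) and (F4), $\mathbf E\,r\le1+2K/H$. Jensen's inequality now gives
$$\mathbf E\,\xi(x^K)\ge e^{-6/\kappa}e^{-12K/(\kappa H)}\xi(x^0).$$
Since $e^{-6/\kappa}\ge\frac23$, this proves the second claim. It also proves the first when $H\ge1/p$.

If $H<1/p$, take $f=\frac\mu2\|x\|^2$ and $x^0=e_j$, where $\alpha_j\nu_j=p$. Each visit to $j$ multiplies $\xi$ by $(1-\alpha_j/\kappa)^2\ge e^{-4\alpha_j/\kappa}$, and the expected number of visits is $\nu_jK$. Hence $\mathbf E\,\xi(x^K)\ge e^{-4pK/\kappa}\xi(x^0)$, which suffices. ∎

### B.3 Proof of Lemma 4

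Dividing $F$ by $L$ leaves the iterates unchanged, so we may assume $L=1$. Put $s^k:=x^{k+1}-x^k$.

**Step 1: decrease.** For $i\in S_k$, strong convexity of the subproblem (1) gives, for every $w$,
$$\nabla_if(x^k)(x_i^{k+1}-w)+g_i(x_i^{k+1})-g_i(w)\le\frac{(w-x_i^k)^2-(w-x_i^{k+1})^2-(s_i^k)^2}{2\alpha_i}.\tag{5}$$
Define
$$D_{k,i}:=-\nabla_if(x^k)s_i^k-g_i(x_i^{k+1})+g_i(x_i^k),$$
which is zero for $i\notin S_k$. Taking $w=x_i^k$ in (5) gives $D_{k,i}\ge(s_i^k)^2/\alpha_i$. By smoothness,
$$F(x^k)-F(x^{k+1})\ge\sum_iD_{k,i}-\tfrac12\|s^k\|^2\ge\tfrac12\sum_iD_{k,i}.$$
This proves monotonicity. With $D_i:=\sum_{k<T}D_{k,i}$ and $D:=\sum_iD_i$, it also gives
$$D\le2\big(\xi(x^0)-\xi(x^T)\big).\tag{6}$$

**Step 2: variation of the gradient.** Applying Cauchy–Schwarz in each coordinate gives, for $0\le t\le t'\le T$,
$$\|\nabla f(x^{t'})-\nabla f(x^t)\|^2\le\|x^{t'}-x^t\|^2\le A\sum_{t\le k<t'}\sum_iD_{k,i}.\tag{7}$$

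Let $\zeta_i:=\max_{t\le T}|\nabla_if(x^t)-\nabla_if(x^0)|$. List $0$ and one maximizing time for each $i$ as $0=t_0<\dots<t_J$, so that $J\le n$. For a dyadic integer interval $\mathcal I=[j,j']\subseteq[0,J]$, put
$$G_{\mathcal I}:=\nabla f(x^{t_{j'}})-\nabla f(x^{t_j}).$$
Every interval $[0,j]$ splits into at most $\ell$ dyadic intervals, so $\zeta_i^2\le\ell\sum_{\mathcal I}(G_{\mathcal I})_i^2$. There are at most $\ell$ dyadic lengths, and intervals of the same length do not overlap. Summing over $i$ and using (7), we get
$$\sum_i\zeta_i^2\le\ell^2AD.\tag{8}$$

**Step 3: one coordinate.** Fix $i$ with $A_i\ge\beta$. Let $N$ be the least integer with $\bar\alpha:=N\alpha_i\ge\beta$. Then $\bar\alpha\le2$, and $i$ is selected at least $N$ times.

Let $u_r$ be the displacement of coordinate $i$ from $x_i^0$ after its $r$th update, with $u_0=0$. By Cauchy–Schwarz,
$$\sum_{r\le N}|u_r-u_{r-1}|\le\sqrt{\bar\alpha D_i}.$$
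Define the convex function
$$\phi(v):=\nabla_if(x^0)v+g_i(x_i^0+v)-g_i(x_i^0).$$
Each partial derivative used in these updates differs from $\nabla_if(x^0)$ by at most $\zeta_i$. Summing the definitions of $D_{k,i}$ therefore gives
$$-\phi(u_r)\le D_i+\zeta_i\sqrt{\bar\alpha D_i}\qquad(r\le N).$$
Next, average (5) over the first $N$ updates with $w=x_i^0+v$. The right-hand sides telescope, and we obtain
$$\frac1N\sum_{r=1}^N\phi(u_r)-\phi(v)\le\frac{v^2}{2\bar\alpha}+\zeta_i\big(\sqrt{\bar\alpha D_i}+|v|\big).$$
Combine the last two displays, using $2\zeta_i\sqrt{\bar\alpha D_i}\le D_i+\bar\alpha\zeta_i^2$ and $\zeta_i|v|\le\frac12\bar\alpha\zeta_i^2+v^2/(2\bar\alpha)$. The result is
$$-\phi(v)-\frac{v^2}{\bar\alpha}\le2D_i+\frac32\bar\alpha\zeta_i^2.$$

Take $v=\frac{\bar\alpha}2v^*$, where $v^*$ attains the minimum defining $\lambda_i(x^0)$. Since $\phi$ is convex, $\phi(0)=0$ and $\bar\alpha\le2$, the left-hand side is at least $\frac{\bar\alpha}2\lambda_i(x^0)$. Hence
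$$\lambda_i(x^0)\le4D_i/\beta+3\zeta_i^2.$$
Summing over these $i$ and applying (8) and (6) proves (2). ∎

### B.4 Proof of Lemma 5

By the Markov property we may take $k=0$, with an arbitrary starting state. Let $N_j$ count the visits to $j$ at times $0,\dots,T-1$. Note that $T\le5H$.

**Each coordinate is likely to receive enough load.** By (F1), the $\lceil\nu_iH\rceil$th visit to $i$ after time $0$ occurs at expected time at most
$$H+\frac{\lceil\nu_iH\rceil-1}{\nu_i}\le2H.$$
Markov's inequality shows that $A_i\ge\alpha_i\nu_iH\ge\beta$ with probability at least $1/2$.

**No coordinate is likely to receive too much.** Start the chain at $j$. Its $N_j$th return is its first visit to $j$ after time $T-1$, and so has expected time at most $T+H$. Wald's identity gives
$$\mathbf E_jN_j\le\nu_j(T+H)\le6\nu_jH.$$
By the strong Markov property, the same bound holds from every starting state.

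Put $n_j:=\lceil12\nu_jH\rceil\le13\nu_jH$. Then $\mathbf P(N_j\ge n_j)\le1/2$ from every state. Restarting after each $n_j$ visits gives $\mathbf P(N_j\ge rn_j)\le2^{-r}$ for all integers $r\ge1$. Take $r=\lceil\log_2(4n)\rceil\le2\ell$. A union bound over $j$ shows that $A\le26\,\ell qH$ with probability at least $3/4$.

**Conclusion.** For each $i$, both events hold with probability at least $1/4$. Taking expectations in (2) gives the first claim. For the second,
$$T\Theta\le160H+160/p+3120\,\ell^3qH^2\le3200\,\mathcal K,$$
because $2H\le1/p+qH^2$. ∎

### B.5 Proof of Theorem 7

Take $C_0=320000$, and set
$$\Lambda:=6\log(\kappa n),\qquad B:=\frac\kappa{1000},\qquad\delta:=\frac{30000\Lambda}{\alpha dR},\qquad K:=\Big\lfloor\frac{BmR}{2000\,\delta}\Big\rfloor.$$
The assumptions give $B\ge320$, $\delta\le1$ and $R\ge8\Lambda\ge12$. Also $K\le\kappa n^5$, so $\Lambda\ge\log(16K)$. It suffices to prove the claim for $k\le K$. By rescaling $f$, we may assume $L=50$, and then $\mu=1/(20B)$.

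**Step 1: the function.** Choose $a,b$ with $R_{ab}=R$, and let $h$ be the voltage in (F3). Define
$$\Gamma_v:=\sum_wP_{vw}(h(w)-h(v))^2,\qquad V_-:=\{h\le R/3\},\qquad V_+:=\{h\ge2R/3\}.$$
Then $\sum_v\Gamma_v\le2R/d$. Put $c_v:=\sqrt{d\Gamma_v/(2R)}$ for $v\in(V_-\cup V_+)\setminus\{a,b\}$, and $c_v:=0$ otherwise. Thus $\|c\|\le1$. Let $\sigma_v:=\pm1$ on $V_\pm$ and $\sigma_v:=0$ elsewhere.

For a constant $u_0\in\{-\pi/2,\pi/2\}$ to be chosen below, define
$$z(x):=\sum_vc_vx_v,\qquad u(x):=u_0+\sum_v\sigma_vc_vx_v,\qquad\psi(x):=-x_a-x_b-\delta z(x).$$
Let $\omega(u)$ equal $0$ for $u\le-\pi/6$, equal $1$ for $u\ge\pi/6$, and equal $\frac12(1+\sin3u)$ in between. Set
$$\varphi(x):=\psi(x)-\delta\cos u+(1-\omega(u))\sin x_a+\omega(u)\sin x_b,\qquad u=u(x).$$
Finally, let $\Phi(w)$ equal $0$ for $w\le0$, equal $w^2/(2B)$ on $[0,B]$, and equal $w-B/2$ for $w\ge B$. The objective is
$$f(x):=\Phi(\varphi(x)+2B)+\frac1{2B}\big((\psi(x)-B)_+\big)^2.$$
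It is nonnegative and vanishes when $x_a$ is large enough with the other coordinates fixed. Hence $\xi=f$.

**Step 2: smoothness.** We have $|\omega'|\le3/2$, and $\omega'$ is $9/2$-Lipschitz. As a function of $(u,x_a,x_b)$, the difference $\varphi-\psi$ is $C^{1,1}$, and its almost-everywhere Hessian has absolute row sums at most $13$. The affine map $x\mapsto(u,x_a,x_b)$ is nonexpansive, so $\nabla\varphi$ is $13$-Lipschitz.

Direct differentiation gives $|\nabla_a\varphi|,|\nabla_b\varphi|\le2$, and $|\nabla_v\varphi|\le5c_v$ for all other $v$. Thus $\|\nabla\varphi\|^2\le33$, while $\|\nabla\psi\|^2\le3$. Since $0\le\Phi'\le1$ and $\Phi'$ is $1/B$-Lipschitz, $\nabla f$ has Lipschitz constant at most $13+36/B\le50$.

**Step 3: the PL inequality.** At every point,
$$-(\nabla_a+\nabla_b)\varphi=2-(1-\omega)\cos x_a-\omega\cos x_b\ge1,\qquad-(\nabla_a+\nabla_b)\psi=2.$$
Write $w:=\varphi+2B$ and $y:=(\psi-B)_+$. Then
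$$\|\nabla f\|^2\ge\tfrac12\big(\Phi'(w)+2y/B\big)^2\ge\tfrac12\Phi'(w)^2+2y^2/B^2.$$
If $w\le B$, then $\Phi(w)=\frac B2\Phi'(w)^2$, so $f\le B\|\nabla f\|^2$.

If $w>B$, then $\Phi'(w)=1$. Using $|\varphi-\psi|\le2$, we get
$$\Phi(w)\le y+\tfrac92B\le\frac{y^2}{2B}+5B,$$
so $f\le5B+y^2/B\le10B\|\nabla f\|^2$.

In both cases $\frac12\|\nabla f\|^2\ge f/(20B)=\mu f$.

**Step 4: an auxiliary process.** If $x_a=x_b=0$, then
$$\nabla_a\varphi=-\omega(u),\qquad\nabla_b\varphi=\omega(u)-1,\qquad\nabla_v\varphi=-\delta c_v(1-\sigma_v\sin u)\quad(v\ne a,b).\tag{9}$$
Draw $i_0\sim\nu$. Choose $u_0=\pi/2$ if $h(i_0)\ge R/2$, and $u_0=-\pi/2$ otherwise. Put $\eta:=\alpha\delta/50=600\Lambda/(dR)\le1$ and $z_0:=0$. With $v=i_k$, define
$$u_{k+1}:=u_k+\eta\,\sigma_vc_v^2(1-\sigma_v\sin u_k),\qquad z_{k+1}:=z_k+|u_{k+1}-u_k|.$$
The sequence $u_k$ stays in $[-\pi/2,\pi/2]$, because $1\mp\sin u\le\pi/2\mp u$ on this interval. Steps in $V_+$ never decrease it, steps in $V_-$ never increase it, and other steps leave it fixed. Hence $z_K\le\pi r$, where $r$ counts the runs between $V_-$ and $V_+$.

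Apply (F2) to $3h/R-1$ truncated to $[0,1]$. Since $\mathcal E(h)=R/(2m)$, both capacities between $V_-$ and $V_+$ are at most $9/(2mR)$. By (F4), $\mathbf E\,r\le1+9K/(mR)$. Therefore
$$\mathbf E[\delta(z_K+1)]\le\pi+1+\frac{9\pi B}{2000}\le\frac B{32}.$$
By Markov's inequality, with probability at least $7/8$,
$$\delta(z_K+1)\le B/4.\tag{10}$$

**Step 5: the walk has no fast crossing.** Call a pair $k_1<k_2<K$ a *fast crossing* if $i_{k_1},\dots,i_{k_2-1}\notin\{a,b\}$ and
$$|h(i_{k_2})-h(i_{k_1})|\ge\frac R4,\qquad\sum_{k=k_1}^{k_2-1}\Gamma_{i_k}\le\frac{R^2}{64\Lambda}.$$
We use the exponential supermartingale argument of Freedman [7]. Let $\gamma:=8\Lambda/R\le1$. Off $\{a,b\}$, the increments of $h(i_k)$ have conditional mean zero, conditional variance $\Gamma_{i_k}$ and absolute value at most $1$. Since $e^t\le1+t+t^2$ for $|t|\le1$, each of the two processes
$$\exp\Big(\pm\gamma\big(h(i_k)-h(i_{k_1})\big)-\gamma^2\sum_{j=k_1}^{k-1}\Gamma_{i_j}\Big),\qquad k\ge k_1,$$
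stopped on reaching $\{a,b\}$, is a nonnegative supermartingale starting at $1$.

A fast crossing makes one of them at least $e^{2\Lambda-\Lambda}=e^\Lambda$. By the maximal inequality and a union bound over $k_1$, a fast crossing exists with probability at most $2Ke^{-\Lambda}\le1/8$.

**Step 6: the gradient moves away in time.** Suppose there is no fast crossing. We claim that for all $k<K$,
$$i_k=b\ \Rightarrow\ u_k\ge\pi/6,\qquad\qquad i_k=a\ \Rightarrow\ u_k\le-\pi/6.\tag{11}$$

Let $i_k=b$, and let $k_1$ be the least index with $i_{k_1},\dots,i_k\in V_+$. The auxiliary sequence is nondecreasing between times $k_1$ and $k$. If $k_1=0$, then $u_0=\pi/2$ and the claim holds.

Otherwise $h(i_{k_1})<2R/3+1\le3R/4$. Let $k_2\le k$ be the first visit to $b$ after $k_1$. The pair $(k_1,k_2)$ is not a fast crossing, so
$$\sum_{j=k_1}^{k_2-1}c_{i_j}^2>\frac d{2R}\cdot\frac{R^2}{64\Lambda}=\frac{dR}{128\Lambda}.$$
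If $u_k<\pi/6$, each of these steps increases $u$ by at least $\eta c_{i_j}^2/2$. The total increase then exceeds $600/256>2\pi/3$. This is impossible for a sequence that stays in $[-\pi/2,\pi/6)$. The argument for $a$ is symmetric.

**Step 7: conclusion.** With probability at least $3/4$, both (10) and (11) hold. On this event we show by induction that the iterates from $x^0=0$ satisfy
$$x_a^k=x_b^k=0,\qquad u(x^k)=u_k,\qquad z(x^k)=z_k\qquad(k\le K).$$
If these identities hold at time $k$, then
$$\psi(x^k)\le0,\qquad\varphi(x^k)=-\delta z_k-\delta\cos u_k\ge-B/4.$$
Hence $f=\varphi+3B/2$ near $x^k$. By (9) and (11), a visit to $a$ or $b$ leaves the iterate unchanged. By (9), every other visit reproduces the auxiliary recursion. This completes the induction.

It follows that $\xi(x^0)=3B/2$ and $\xi(x^k)\ge5B/4$ for all $k\le K$. Finally, some value of $i_0$ has conditional success probability at least $3/4$. Fixing this vertex fixes $u_0$, and with it the function $f$. ∎
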